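# When Shaping Advice Distracts: Look-Back Advice in Single- and Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning agents learn slowly from sparse rewards, and are often given a second reward that encodes advice. *Look-back advice* pays an agent for an action and withdraws the payment one step later. It changes the return of no trajectory, and has therefore been used to guide agents without distracting them. We determine when this is justified for agents that bootstrap from a state-value critic.

For natural actor-critic with a converged critic and a reward on the final state, we characterize the environments in which advice is always harmless. They are exactly the environments in which it can never help. They include all deterministic environments, and in them no return-preserving shaping, however large or adaptive, changes the learning curve.

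An arbitrarily small amount of action noise reverses the conclusion. In every noisy finite stochastic game, episodic or ergodic, and for every deterministic joint policy, one fixed advice makes sample-based tabular actor-critic converge to that policy almost surely from every initialization. The policy can be the worst one in the game.

## I. Introduction

An agent in reinforcement learning (RL) improves its behavior using rewards supplied by an environment [2]. If a reward arrives only at the end of a task, the agent has little information about which of its actions were good. Reward shaping supplies intermediate feedback, at the risk that the agent pursues the feedback and abandons the task [3].

The usual protection is to make the additional rewards cancel along every trajectory. Differences of state potentials have this property [4]. So does *look-back advice* [5], whose potential can also depend on the action. Xiao, Ramasubramanian, and Poovendran [1], building on [6], incorporated such advice into single- and multi-agent actor-critic algorithms, and obtained their best experimental results with the look-back form. Reward redistribution [7] and reward matching [8] rely on the same cancellation.

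Cancellation preserves the value of every policy, and hence all optimal policies and Nash equilibria. A temporal-difference (TD) learner, however, does not compare complete returns. Its critic averages the outstanding payments over all the ways of arriving at a state. An action then keeps its own payment, while the repayment is shared with other actions that lead to the same place.

We ask whether advice can influence such a learner while being unable to distract it. Our contributions are:

- We identify exactly which changes to the actor's update return-preserving shaping can produce. Look-back advice already produces all of them (Theorem IV.2).
- For rewards on the final state, we give a necessary and sufficient condition on the environment for advice to be harmless. The same condition is necessary and sufficient for advice to be useless (Corollary IV.9).
- For deterministic environments with arbitrary rewards, we find the exact value guaranteed against all such shaping. It is the value of a game in which the agent picks the destination and the adviser picks the route (Corollary IV.10).
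- In noisy environments with any number of agents, we prove that fixed advice can impose any deterministic policy on the tabular look-back algorithms of [1] (Theorems V.3 and V.6). Thus the non-distraction guarantee stated in [1] does not hold for look-back advice.

Section II reviews earlier work, and Section III fixes notation. Section IV proves the first three results, which concern exact expected updates. Section V proves the fourth, which concerns sampled updates. Section VI solves an example, and Section VII concludes.

## II. Related Work

The authors of [4] proved that state potentials preserve optimal policies. For tabular value learning, such shaping amounts to a change of initialization [10], and a converged critic absorbs it. The look-ahead and look-back forms of action-dependent advice were introduced in [5]. The look-ahead form has an exact correction that recovers the original action values. The look-back form is used without a correction, and to our knowledge its safety for TD learners had not been settled. The gradient bound of [1] is stated for both forms, but its proof treats the look-ahead form. Section VI shows that it fails for the other.

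The authors of [9] asked for shaping that accepts arbitrary advice, preserves optimality, and speeds up learning. They refuted the invariance claimed for a different scheme, and observed experimentally that correcting it removed its benefit. Corollary IV.9 proves an incompatibility of this kind for all return-preserving shaping. The gap between policy invariance and learning behavior was recently examined for state potentials in [11]. The survey [12] notes that existing theory says little about the interaction of adaptive shaping with bootstrapping.

It is known that TD methods can be biased when the process is not Markov in the learner's state [13], [14]. Closest to our work, the authors of [15] gave a delayed-reward example in which the TD fixed point misleads policy iteration. These works show that failure is possible. In comparison, we characterize the environments in which it is possible, and prove global convergence to a prescribed policy in every noisy environment. Reward poisoning can also impose a policy [16], but does so by changing returns. Attacks that delay rewards were studied experimentally in [17].

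Several of our tools are standard. These are Doob's $h$-transform, the factorization of a trajectory law into an outcome law and backward kernels used in flow networks [21], the relative-entropy analysis of natural policy gradient [20], [22], and the Poisson-equation method of stochastic approximation [23].

## III. Background

### A. Single-agent Reinforcement Learning

An episodic environment has finite disjoint sets of states $S_0,\dots,S_H$, an initial distribution on $S_0$, and a finite action set $\mathcal A$. The kernel $\mathbb T(s'|s,a)$ leads from $S_t$ to $S_{t+1}$. States in $S_H$ have a single action, which ends the episode. Every state is assumed reachable. The environment is *deterministic* if its initial state and transitions are.

A trajectory $\tau$ has return $R(\tau)=\sum_{t=0}^H r(s_t,a_t)$. We call $r$ an *outcome reward* if it vanishes outside $S_H$.

Policies are Markov, and a policy is *positive* if it gives every action positive probability. We write $P_\pi$ for the law of $\tau$ and $\nu_\pi$ for the law of $s_H$. The probabilities of visiting $s$ and $(s,a)$ are $d_\pi(s)$ and $\mu_\pi(s,a)$. Let $J(\pi)=\mathbb E_\pi R$ and $J^*=\max_\pi J(\pi)$, and let $\nu^*$ be the outcome law of an optimal policy. The advantage function of $\pi$ is $A^\pi$ for the reward $r$, and $A^\pi_b$ for another reward $b$.

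Fix a positive $\pi$. A function $v(s,a)$ is *centered* if $\sum_a\pi(a|s)v(s,a)=0$ for all $s$. Put $v_t=v(s_t,a_t)$ and $\Sigma_v=\sum_{t<H}v_t$. Centered functions have the inner product
$$\langle v,w\rangle=\sum_t\mathbb E_\pi[v_tw_t]=\mathbb E_\pi[\Sigma_v\Sigma_w].$$
For centered $v$, any reward $b$, and any policy $\pi'$, the policy gradient and performance difference identities [20] read
$$\langle v,A_b^\pi\rangle=\mathbb E_\pi\Big[\Sigma_v\sum_t b_t\Big],\qquad \mathbb E_{\pi'}\big[\Sigma_{A_b^\pi}\big]=\mathbb E_{\pi'}\sum_tb_t-\mathbb E_\pi\sum_tb_t.\tag{1}$$

### B. Stochastic Games

In a game with $n$ agents, rewards $r^i(s,a)$ and transitions depend on the joint action $a=(a^i,a^{-i})$. The agents observe the state and draw their actions independently from policies $\pi_i(\cdot|s)$. An *episodic* game is layered as above and has a discount factor $\gamma\in(0,1]$. A *continuing* game runs forever on a finite state space, with $\gamma\in(0,1)$.

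### C. Reward Shaping

A shaping reward $F_t$ may depend on the whole trajectory up to $s_{t+1}$. It is *return-preserving* if $\sum_t\gamma^tF_t=0$ on every trajectory. Look-back advice with potential $\phi(s,a)$ is
$$F_t=\phi_t-\gamma^{-1}\phi_{t-1},\qquad \phi_t=\phi(s_t,a_t).\tag{2}$$
We set $\phi_{-1}=0$, and $\phi_H=0$ in episodic problems, so that (2) is return-preserving.

In Section IV we take $\gamma=1$. The discounted episodic case, with the usual factor $\gamma^t$ in the actor's update, reduces to this on multiplying rewards, potentials, and values in layer $t$ by $\gamma^t$.

## IV. Look-Back Advice in Single-Agent RL

This section studies a learner whose tabular critic has converged for the current policy, as in a two time-scale analysis. Fix $\lambda\in[0,1)$. With $V(s_{H+1})=0$, the TD-error and the generalized advantage estimate [18] are
$$\delta_t=r_t+F_t+V(s_{t+1})-V(s_t),\qquad G_t=\sum_{j=t}^H\lambda^{j-t}\delta_j .$$
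The converged TD($\lambda$) critic is the unique $V$ with $\mathbb E_\pi[G_t|s_t]=0$ for all $t$; it is determined backwards from $S_H$.

The *perceived advantage* is the centered function $\tilde A^\pi(s,a)=\mathbb E_\pi[G_t|s_t=s,a_t=a]$. Without shaping it equals $A^\pi$. In training time $u$, the natural actor [19] follows
$$\frac{d}{du}\log\pi_u(a|s)=\tilde A^{\pi_u}(s,a)\tag{3}$$
from a positive policy $\pi_0$. Shaping is *adaptive* if it may depend on $u$ and $\pi_u$. Along (3) we have $\frac d{du}\log P_{\pi_u}(\tau)=\Sigma_{\tilde A}$, and so
$$\frac d{du}\log\nu_{\pi_u}(z)=\mathbb E_{\pi_u}[\Sigma_{\tilde A}\,|\,s_H=z].\tag{4}$$

### A. What Advice Can Change

For a potential $\phi$, define
$$m(s')=\mathbb E_\pi[\phi_t|s_{t+1}=s'],\qquad b(s,a)=\phi(s,a)-\sum_{s'}\mathbb T(s'|s,a)m(s'),\tag{5}$$
with $m=0$ on $S_0$ and $b=0$ on $S_H$. Thus $b$ is the payment for an action, less the repayment that the critic expects after it.

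**Lemma IV.1.** *Under look-back advice, $\tilde A^\pi=A^\pi+(1-\lambda)A_b^\pi$.*

*Proof.* Let $U$ and $\hat A$ be the value and advantage functions of $\pi$ for the reward $r+(1-\lambda)b$. Take $V=U-m$. We claim that
$$\mathbb E_\pi[G_t|s_0,a_0,\dots,s_t,a_t]=\hat A_t+m(s_t)-\phi_{t-1}.$$
This is immediate for $t=H$. Suppose it holds at $t+1$, and condition on the history up to $a_t$. Then $G_{t+1}$ has mean $-b_t$, and $\delta_t$ has mean
$$r_t+b_t+\mathbb E[U(s_{t+1})|s_t,a_t]-U(s_t)+m(s_t)-\phi_{t-1}.$$
The claim follows from $G_t=\delta_t+\lambda G_{t+1}$. Finally, $\mathbb E_\pi[\phi_{t-1}|s_t,a_t]=m(s_t)$. Hence $V$ is the converged critic, and $\tilde A^\pi=\hat A$. ∎

Let $\mathcal O_\pi$ be the space of centered $v$ for which $\Sigma_v$ is a function of $s_H$ alone. Suppose that $\Sigma_v=f(s_H)$, and put $h(s)=\mathbb E_\pi[f(s_H)|s_t=s]$. Conditioning on the history up to $s_t$ gives $h(s_t)=\sum_{j<t}v_j$. Therefore
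$$h(s_0)=0,\qquad v_t=h(s_{t+1})-h(s_t).\tag{6}$$
Conversely, if $h$ vanishes on $S_0$ and is constant on the support of each $\mathbb T(\cdot|s,a)$, then (6) defines a centered $v$ with $\Sigma_v=f(s_H)$.

**Theorem IV.2.** *Let $\pi$ be positive. Under every return-preserving shaping,*
$$\langle v,\tilde A^\pi\rangle=\mathbb E_\pi[\Sigma_vR]\qquad\text{for all }v\in\mathcal O_\pi,\tag{7}$$
*so that $\tilde A^\pi-A^\pi\in\mathcal O_\pi^\perp$. Conversely, every element of $\mathcal O_\pi^\perp$ equals $\tilde A^\pi-A^\pi$ for some look-back advice.*

*Proof.* Let $\Sigma_v=f(s_H)$. The critic equations give
$$\mathbb E[h(s_t)G_t]=\mathbb E[h(s_{t+1})G_{t+1}]=0.$$
Since $\delta_t$ is determined by the history up to $s_{t+1}$, (6) yields
$$\mathbb E[v_tG_t]=\mathbb E[h(s_{t+1})\delta_t]=\mathbb E[f(s_H)\delta_t]\qquad(t<H).$$
Also $\mathbb E[f(s_H)\delta_H]=0$, because $\delta_H=G_H$. Now sum over $t$. We have $\sum_{t\le H}\delta_t=R-V(s_0)$ and $\mathbb E[f(s_H)|s_0]=0$, which proves (7). By (1), the right side of (7) equals $\langle v,A^\pi\rangle$.

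For the converse, the map $\phi\mapsto A_b^\pi$ is linear. By Lemma IV.1, it suffices to show that a centered $v$ orthogonal to its range belongs to $\mathcal O_\pi$. For $t<H$, choose the potential
$$\phi(s,a)=\mathbb E\Big[\sum_{j\le t}v_j\,\Big|\,s_t=s,a_t=a\Big].$$
Then $\mathbb E[\Sigma_v|s_t,a_t]=\phi_t$, and (1) gives
$$0=\langle v,A_b^\pi\rangle=\sum_{t<H}\mathbb E\big[\phi_t(\phi_t-m(s_{t+1}))\big]=\sum_{t<H}\mathbb E\operatorname{Var}(\phi_t|s_{t+1}).$$
So $\phi_t=m(s_{t+1})$ almost surely. By the Markov property,
$$\phi_t=v_t+\mathbb E[\phi_{t-1}|s_t]=v_t+m(s_t).$$
Hence $\Sigma_v=m(s_H)$. ∎

If any two actions at the same state have a common successor, (6) forces $\mathcal O_\pi=\{0\}$. In such an environment, advice can replace the true advantage with any centered function.

### B. Environments in Which Advice Is Harmless

**Definition IV.3.** A policy $\pi'$ is a *reweighting* of a positive policy $\pi$ if
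$$P_{\pi'}(\tau)=\nu_{\pi'}(s_H)P_\pi(\tau|s_H).$$
The environment is *separable* if, for every positive $\pi$, every achievable outcome law is achieved by a reweighting of $\pi$.

In a separable environment, the agent can change where it ends without changing how it travels to each ending.

**Lemma IV.4.** *Let $\pi$ be positive, let $\nu$ be a distribution on $S_H$, and put $f=\nu/\nu_\pi-1$. A reweighting of $\pi$ with outcome law $\nu$ exists if and only if $f(s_H)=\Sigma_v$ for some centered $v$. Under any return-preserving shaping, every reweighting $\pi'$ satisfies*
$$\mathbb E_{\pi'}[\Sigma_{\tilde A^\pi}]=J(\pi')-J(\pi).\tag{8}$$

*Proof.* If $\pi'$ is such a reweighting, then $1+f(s_H)=\prod_{t<H}\pi'(a_t|s_t)/\pi(a_t|s_t)$. Conditioning shows that $1+h(s_t)$ is the product of the first $t$ factors. So $f(s_H)=\Sigma_v$ for the centered function
$$v(s,a)=(1+h(s))\Big(\frac{\pi'(a|s)}{\pi(a|s)}-1\Big).$$

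Conversely, given $v$, set
$$\pi'(a|s)=\pi(a|s)\,\frac{1+h(s)+v(s,a)}{1+h(s)}$$
where $1+h(s)>0$, and define $\pi'$ arbitrarily elsewhere. By (6), this is a policy whose likelihood ratio telescopes to $1+f(s_H)$. Both quantities vanish on trajectories that pass through a state with $1+h=0$.

Finally, $\mathbb E_{\pi'}[\Sigma_{\tilde A}]=\mathbb E_\pi[(1+\Sigma_v)\Sigma_{\tilde A}]=\langle v,\tilde A\rangle$, and (7) gives (8). ∎

In a deterministic environment, the conditions following (6) hold for every $f$ with mean zero. Deterministic environments are therefore separable. So are stochastic environments in which the final state determines the trajectory.

**Theorem IV.5.** *Consider a separable environment with an outcome reward. Under any adaptive return-preserving shaping, along every solution of (3), $\nu_{\pi_u}$ is the unique maximizer of*
$$u\,\mathbb E_\nu R-\mathrm{KL}(\nu\|\nu_{\pi_0})$$
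*over achievable outcome laws $\nu$. In particular, the learning curve $u\mapsto J(\pi_u)$ does not depend on the shaping, and*
$$J^*-J(\pi_u)\le \mathrm{KL}(\nu^*\|\nu_{\pi_0})/u .$$

*Proof.* Fix an achievable $\nu$. At each time $u$, apply (8) to a reweighting of $\pi_u$ with outcome law $\nu$. Together with (4), this gives
$$\frac d{du}\sum_z\nu(z)\log\nu_{\pi_u}(z)=\mathbb E_\nu R-J(\pi_u).$$
Integrating,
$$u\,\mathbb E_\nu R-\mathrm{KL}(\nu\|\nu_{\pi_0})=\int_0^uJ(\pi_y)\,dy-\mathrm{KL}(\nu\|\nu_{\pi_u}).$$
The right side is uniquely maximized at $\nu=\nu_{\pi_u}$. Comparing the left side at $\nu_{\pi_u}$ and at $\nu^*$ gives the bound. ∎

For a uniform initial policy, the bound is at most $H\log|\mathcal A|/u$. The same identity handles finite steps and SARSA. A *Boltzmann SARSA fixed point* at temperature $\vartheta$ is a policy $\pi\propto e^{Q/\vartheta}$ such that
$$Q(s,a)=\mathbb E_\pi[r_t+F_t+Q(s_{t+1},a_{t+1})\,|\,s_t=s,a_t=a].$$

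**Corollary IV.6.** *Consider a separable environment, an outcome reward, and return-preserving shaping.*

*(i) Let $\pi_{k+1}\propto\pi_ke^{\eta\tilde A^{\pi_k}}$, where the shaping may change with $k$ and each $\tilde A^{\pi_k}(s,\cdot)$ has range at most $L$. Then*
$$\sum_{k<N}(J^*-J(\pi_k))\le\frac{\mathrm{KL}(\nu^*\|\nu_{\pi_0})}{\eta}+\frac{NH\eta L^2}{8}.$$

*(ii) Every Boltzmann SARSA fixed point satisfies $J^*-J(\pi)\le\vartheta H\log|\mathcal A|$.*

*Proof.* (i) Hoeffding's lemma gives $\log(\pi_{k+1}/\pi_k)\ge\eta\tilde A^{\pi_k}-\eta^2L^2/8$. Apply Jensen's inequality to
$$\frac{\nu_{\pi_{k+1}}(z)}{\nu_{\pi_k}(z)}=\mathbb E_{\pi_k}\Big[\frac{P_{\pi_{k+1}}}{P_{\pi_k}}\,\Big|\,s_H=z\Big]$$
and use (8). This gives
$$\sum_z\nu^*(z)\log\frac{\nu_{\pi_{k+1}}(z)}{\nu_{\pi_k}(z)}\ge\eta(J^*-J(\pi_k))-\frac{H\eta^2L^2}{8}.$$
Now sum over $k$.

(ii) The function $V(s)=\sum_a\pi(a|s)Q(s,a)$ is the converged critic for $\lambda=0$. So
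$$\tilde A^\pi(s,a)=\vartheta\Big(\log\pi(a|s)-\sum_{a'}\pi(a'|s)\log\pi(a'|s)\Big)\le\vartheta\log|\mathcal A|.$$
Apply (8) to a reweighting with outcome law $\nu^*$. ∎

### C. Environments in Which Advice Is Harmful

For a positive policy $\sigma$, let $J^\sharp(\sigma)$ be the largest value of a reweighting of $\sigma$. The next result holds the learner down to this value. Its potential is a novelty bonus, inversely proportional to the current visit probability.

**Theorem IV.7.** *Fix any episodic environment and reward, a positive $\sigma$, and $\varepsilon>0$. For all large $K$, the adaptive look-back advice $\phi=K\mu_\sigma/\mu_{\pi_u}$ has the following property. From every positive initial policy, (3) has a solution for all time, and*
$$\limsup_{u\to\infty}\frac1u\int_0^uJ(\pi_y)\,dy\le J^\sharp(\sigma)+\varepsilon .$$

*Proof.* Put $g=\mu_\sigma/\mu_\pi$ and $\chi(\pi)=\sum_{t<H}\mathbb E_\pi\operatorname{Var}_\pi(g_t|s_{t+1})$. For $\phi=Kg$, the reward $b$ in (5) satisfies
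$$\mathbb E_\pi\sum_tb_t=0,\qquad \mathbb E_\sigma\sum_tb_t=\sum_t\mathbb E_\pi[g_tb_t]=K\chi(\pi).$$
Let $D(u)=\mathrm{KL}(P_\sigma\|P_{\pi_u})$ and $L=\max J-\min J$. By Lemma IV.1 and (1),
$$D'(u)=-\mathbb E_\sigma[\Sigma_{\tilde A}]=J(\pi_u)-J(\sigma)-(1-\lambda)K\chi(\pi_u).$$
The vector field is smooth on positive policies, $D$ diverges at the boundary, and $D'\le L$. Hence solutions exist for all time. Since $D\ge0$, the upper long-run average of $\chi(\pi_u)$ is at most $L/((1-\lambda)K)$.

Define the backward kernel
$$B_\pi(s,a|s')=\frac{\mu_\pi(s,a)\mathbb T(s'|s,a)}{d_\pi(s')}.$$
Then $P_\pi(\tau|s_H)=\prod_{t<H}B_\pi(s_t,a_t|s_{t+1})$. Given $s_{t+1}=s'$, we have $g_t=\frac{d_\sigma(s')}{d_\pi(s')}\frac{B_\sigma}{B_\pi}$. The Cauchy-Schwarz inequality and $d_\pi\le1$ give
$$\chi(\pi)\ge\sum_{s'\notin S_0}d_\sigma(s')^2\,\|B_\sigma(\cdot|s')-B_\pi(\cdot|s')\|_1^2.$$
So if $\chi\to0$ along a sequence of policies, every limit point is a reweighting of $\sigma$.

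By compactness, there is $\chi_0>0$ such that $\chi(\pi)\le\chi_0$ implies $J(\pi)\le J^\sharp(\sigma)+\varepsilon/2$. Every positive $\pi$ therefore satisfies
$$J(\pi)\le J^\sharp(\sigma)+\varepsilon/2+L\chi(\pi)/\chi_0.$$
Average over time and take $K$ large. ∎

**Theorem IV.8.** *Suppose the environment is not separable. For almost every positive policy $\sigma$, there is an outcome reward with $J(\sigma)<J^*$ for which both of the following hold.*

*(i) Some fixed look-back advice $\phi$ makes $\sigma$ a rest point of (3). The advice $-\phi$ doubles the rate of improvement at $\sigma$, which is positive without advice.*

*(ii) For every $\varepsilon>0$, some adaptive look-back advice keeps the long-run average value at most $J(\sigma)+\varepsilon$ from every positive initial policy.*

*Proof.* Let $\nu$ be an achievable outcome law that no reweighting of some positive policy achieves. For positive $\sigma$, put $f=\nu/\nu_\sigma-1$. The conditions following (6) are finitely many rational identities in $\sigma$. By Lemma IV.4, one of them fails at some $\sigma$, and so it fails at almost every $\sigma$.

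Fix such a $\sigma$. Let the outcome reward $R\ne0$ be the component of $f$ orthogonal to $\{\Sigma_v:v\in\mathcal O_\sigma\}$ in $L^2(\nu_\sigma)$. Then
$$\mathbb E_\nu R-J(\sigma)=\mathbb E_\sigma[fR]=\mathbb E_\sigma[R^2]>0.$$
So $\sigma$ is suboptimal, and $A^\sigma\ne0$ by (1).

Also by (1), $A^\sigma\in\mathcal O_\sigma^\perp$. Theorem IV.2 provides $\phi$ with $\tilde A^\sigma=0$. By linearity, $-\phi$ gives $\tilde A^\sigma=2A^\sigma$. Since $dJ/du=\langle A,\tilde A\rangle$, this proves (i).

By Lemma IV.4 and the choice of $R$, every reweighting of $\sigma$ has value $J(\sigma)$. Theorem IV.7 now gives (ii). ∎

Theorems IV.5 and IV.8 together give the characterization.

**Corollary IV.9.** *For the learner (3), the following properties of an environment are equivalent. Statements 2–4 range over all outcome rewards and positive initial policies.*

1. *The environment is separable.*
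2. *Under every fixed look-back advice, $J(\pi_u)\to J^*$.*
3. *No fixed look-back advice ever raises $J(\pi_u)$ above its value without advice.*
4. *No adaptive return-preserving shaping changes the learning curve.*

Rewards collected along the way are not protected, even in deterministic environments. There the possible loss can be computed exactly.

**Corollary IV.10.** *In a deterministic environment with an arbitrary reward, let*
$$J_\flat=\max_{z\in S_H}\ \min_{\tau\text{ ending at }z}R(\tau).$$
*Under every adaptive return-preserving shaping, the lower long-run average of $J(\pi_u)$ is at least $J_\flat$. For every $\varepsilon>0$, some adaptive look-back advice makes the upper long-run average at most $J_\flat+\varepsilon$ from every positive initial policy.*

*Proof.* Let $z$ attain the maximum. Conditioning on $s_H=z$ is a reweighting. So (4) and (8) give $\frac d{du}\log\nu_{\pi_u}(z)\ge J_\flat-J(\pi_u)$. Integrate and use $\nu_{\pi_u}(z)\le1$.

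For the upper bound, let $Z(s)$ be the sum, over continuations from $s$, of $\exp(-\omega\cdot\text{remaining return})$. The positive policy $\sigma(a|s)=e^{-\omega r(s,a)}Z(s')/Z(s)$ has $P_\sigma(\tau)\propto e^{-\omega R(\tau)}$. As $\omega\to\infty$,
$$J^\sharp(\sigma)=\max_z\mathbb E_\sigma[R|s_H=z]\to J_\flat.$$
Apply Theorem IV.7. ∎

## V. Look-Back Advice in Multi-Agent RL

This section studies sampled updates with the ordinary policy gradient. All results include the single-agent case $n=1$.

### A. Algorithm and Assumptions

Agent $i$ keeps a table $V_i$ and a softmax policy with logits $\theta_i(s,\cdot)$. Both are initialized at arbitrary fixed values. After each transition, every agent performs
$$\begin{aligned}
\delta^i&=r^i(s_t,a_t)+\phi_i(s_t,a^i_t)-\gamma^{-1}\phi_i(s_{t-1},a^i_{t-1})+\gamma V_i(s_{t+1})-V_i(s_t),\\
\theta_i&\leftarrow\theta_i+\alpha_k\,\delta^i\,\nabla_{\theta_i}\log\pi_i(a^i_t|s_t),\\
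V_i(s_t)&\leftarrow V_i(s_t)+\beta_k\,\delta^i .
\end{aligned}\tag{9}$$
The index $k$ counts episodes in episodic games, and transitions in continuing games. This is the tabular look-back version of the algorithms SAS and SAM of [1]. The critic moves in the direction of their critic ODE and, as in their experiments, the actor is not projected.

**Assumption V.1.**

1. There is $\kappa\in(0,1]$ such that $\mathbb T(s'|s,a^i,a^{-i})\ge\kappa\,\mathbb T(s'|s,\hat a^i,a^{-i})$ for all $i,s,s',a^i,\hat a^i,a^{-i}$.
2. The learning rates $\alpha_k>0$ and $\beta_k\in(0,1]$ are deterministic, with $\sum\alpha_k=\sum\beta_k=\infty$ and $\sum(\alpha_k^2+\beta_k^2)<\infty$.

Any game satisfies the first condition once each agent's action is independently replaced by a uniformly random one with probability $\epsilon>0$. One can then take $\kappa=\epsilon/\max_i|\mathcal A^i|$. The condition implies that all joint actions at a state have the same possible successors.

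We begin with a convergence criterion for one softmax. It allows the ranking of the non-target actions to keep changing.

**Lemma V.2.** *Let $\theta_{k+1}=\theta_k+\alpha_kZ_k$ be adapted to a filtration $(\mathcal F_k)$, with $Z_k$ uniformly bounded and $\sum\alpha_k^2<\infty$. Let $\pi_k$ be the softmax of $\theta_k$, and suppose that*
$$\mathbb E[Z_k(a)|\mathcal F_k]=\rho_k\pi_k(a)c_k(a).$$
*Here $\rho_k\in[0,1]$ and $c_k$ are $\mathcal F_k$-measurable, $|c_k|\le L$, $\sum_a\pi_k(a)c_k(a)=0$, and $\sum\alpha_k\rho_k=\infty$ almost surely.*

*Fix an action $\dagger$ and put $p_k=1-\pi_k(\dagger)$. Suppose there are constants $\zeta,\eta>0$ such that, almost surely, for all large $k$:*

*(i) $c_k(\dagger)\ge\zeta p_k$;*

*(ii) if $p_k\le\eta$, then $c_k(a)\le0$ for all $a\ne\dagger$.*

*Then $p_k\to0$ almost surely.*

*Proof.* Let $\Lambda=\max\{1,|\mathcal A|L/(\zeta\eta)\}$, and define
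$$\Psi(\theta)=\sum_{a\ne\dagger}\log\big(1+\Lambda e^{\theta(a)-\theta(\dagger)}\big).$$
Dropping the index $k$, put $g_a=\pi(a)c(a)$ and $y_a=\Lambda\pi(a)/(\pi(\dagger)+\Lambda\pi(a))$. Then $y_a\ge\pi(a)$, and
$$\nabla\Psi\cdot g=\sum_{a\ne\dagger}y_ag_a-g_\dagger\sum_{a\ne\dagger}y_a.$$

For large $k$, the first sum is nonpositive. If $p\le\eta$, this follows from (ii). Otherwise, use $\sum_ag_a=0$ and $(1-y_a)\pi(a)\le\pi(\dagger)/\Lambda$ to obtain
$$\sum_{a\ne\dagger}y_ag_a=-g_\dagger-\sum_{a\ne\dagger}(1-y_a)g_a\le\pi(\dagger)\Big(-\zeta\eta+\frac{|\mathcal A|L}{\Lambda}\Big)\le0.$$
Hence $\nabla\Psi\cdot g\le-\zeta(1-p)p^2$ for large $k$.

The gradient and Hessian of $\Psi$ are bounded. Therefore
$$\Psi(\theta_{k+1})=\Psi(\theta_k)+\alpha_k\rho_k\nabla\Psi(\theta_k)\cdot g_k+e_k,$$
where $e_k$ is an $O(\alpha_k)$ martingale difference plus $O(\alpha_k^2)$. The series $\sum e_k$ converges almost surely [24]. Since $\Psi\ge0$, it follows that $\Psi(\theta_k)$ converges and $\sum\alpha_k\rho_k(1-p_k)p_k^2<\infty$.

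Boundedness of $\Psi(\theta_k)$ keeps $1-p_k$ away from zero, so $\liminf p_k=0$. The limit of $\Psi(\theta_k)$ is thus zero, which gives $p_k\to0$. ∎

Conditions (i) and (ii) hold, with $\eta=\zeta/(2L)$, whenever $c_k(\dagger)-c_k(a)\ge\zeta$ for all $a\ne\dagger$.

### B. Episodic Games

Let $\pi^\dagger$ be any deterministic joint policy. Let $V_i^\dagger$ and $Q_i^\dagger$ be its value functions for the unshaped rewards, and put
$$\Delta=\max_{i,s,a}\big[Q_i^\dagger(s,a^i,a^{-i})-Q_i^\dagger(s,\pi_i^\dagger(s),a^{-i})\big].$$
The advice below fines an agent for leaving $\pi^\dagger$, and refunds the fine in full at the next step.

**Theorem V.3.** *In an episodic game satisfying Assumption V.1, let*
$$\phi_i(s,a^i)=-M\,\mathbf 1\{a^i\ne\pi_i^\dagger(s)\},\qquad M>\Delta/\kappa.$$
*From every initialization, the policies generated by (9) converge to $\pi^\dagger$ almost surely.*

*Proof.* Let $\mathcal F_k$ be the history before episode $k$. The layers are disjoint, so every quantity used in an episode has its value from the start of that episode. Critic updates are convex combinations. By induction over layers, all critics and TD-errors are thus uniformly bounded. In each episode, every state is visited with conditional probability at least a constant $d_0>0$.

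We first record an averaging fact. A critic entry obeys
$$x_{k+1}=x_k+\beta_k\rho_k(y_k-x_k)+e_k.$$
Here $\rho_k\ge d_0$ is the visit probability, $y_k$ is the conditional mean of the TD-target given a visit, and $\sum e_k$ is a convergent martingale. The sequence $\hat x_k=x_k+\sum_{j\ge k}e_j$ satisfies
$$\hat x_{k+1}=\hat x_k+\beta_k\rho_k(y_k+o(1)-\hat x_k).$$
So all limit points of $x_k$ lie in $[\liminf y_k,\limsup y_k]$.

We prove by downward induction on $t$ that, almost surely, the policies converge to $\pi^\dagger$ on layers $\ge t$ and the critics converge to $V_i^\dagger$ on layers $>t$. This is trivial for $t=H$. Assume it for $t+1$.

At $s'\in S_{t+1}$, the TD-target has two parts. The first is $r^i+\phi_i+\gamma V_i(s_{t+2})$, whose conditional mean tends to $V_i^\dagger(s')$. The second is a refund in $[0,M/\gamma]$. By the averaging fact, all limit points of $\gamma(V_{i,k}(s')-V_i^\dagger(s'))$ lie in $[0,M]$.

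Fix $s\in S_t$ and an agent $i$. With the other agents following their current policies, put
$$q_k(a^i)=\phi_i(s,a^i)+\mathbb E[r^i+\gamma V_{i,k}(s')\,|\,s,a^i].\tag{10}$$
Given a visit to $s$, the other terms of $\delta^i$ are independent of $a^i$, so they contribute zero to the mean actor update. The logits at $s$ therefore have the form in Lemma V.2, with $c_k$ the centered version of $q_k$.

The next-state laws under two actions of agent $i$ are within total variation distance $1-\kappa$. Hence, for $a^i\ne\pi_i^\dagger(s)$,
$$q_k(\pi_i^\dagger(s))-q_k(a^i)\ge M-\Delta-(1-\kappa)M-o(1)=\kappa M-\Delta-o(1).$$
Lemma V.2 gives convergence of the policies on $S_t$.

Since $s'$ is visited with probability at least $d_0$, the conditional mean of the refund at $s'$ now tends to zero. The averaging fact gives $V_{i,k}(s')\to V_i^\dagger(s')$, completing the induction. ∎

No separation of time scales is needed, and $\pi^\dagger$ need not be an equilibrium. For outcome rewards in $[0,1]$, the fine $M=2/\kappa$ works for every horizon and every number of agents. The learners of Section IV are affected in the same way.

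**Corollary V.4.** *Let $n=1$ and $\gamma=1$, and suppose part 1 of Assumption V.1 holds. Use the advice of Theorem V.3 with $(1-\lambda)M>\Delta/\kappa$. Then every solution of (3) converges to $\pi^\dagger$. For $\lambda=0$, Boltzmann SARSA fixed points converge to $\pi^\dagger$ as $\vartheta\to0$.*

*Proof.* Since $m\in[-M,0]$, we have $b(s,\pi^\dagger(s))-b(s,a)\ge\kappa M$ for $a\ne\pi^\dagger(s)$. Suppose the policy tends to $\pi^\dagger$ on layers $>t$. Then $m\to0$ on layers $>t+1$, so the value of the reward $r+(1-\lambda)b$ tends to $V^\dagger$ on $S_{t+1}$. By Lemma IV.1, on $S_t$,
$$\tilde A(s,\pi^\dagger(s))-\tilde A(s,a)\ge(1-\lambda)\kappa M-\Delta-o(1).$$
In both cases the logit gaps on $S_t$ diverge. Induct downward on $t$. ∎

### C. Continuing Games

A continuing game has no last layer from which to start the induction. We replace the layers with fines of different sizes, and control each fine by a maximum principle.

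Suppose Assumption V.1 holds and the state chain is irreducible and aperiodic under one joint policy. It is then so under every joint policy $\pi$, and by compactness its stationary law satisfies $d_\pi\ge d_0>0$. Write $\mathbb T_\pi$ for its transition matrix. The TD fixed point of agent $i$ solves
$$\bar V^\pi(s)=\mathbb E_\pi[r^i+\phi_i|s]-\gamma^{-1}m(s)+\gamma(\mathbb T_\pi\bar V^\pi)(s),\tag{11}$$
where $m(s)$ is the stationary mean of the previous potential given the current state $s$.

**Lemma V.5.** *Fix $\pi$, an agent $i$, and a state $x$. Write $\dagger=\pi_i^\dagger(x)$ and $p=1-\pi_i(\dagger|x)$. Let $V^x$ solve (11) with zero reward and the unit fine $\phi_i=-\mathbf 1\{s=x,a^i\ne\dagger\}$. Let $c^x$ be the centered version of*
$$a^i\mapsto\phi_i(x,a^i)+\gamma\,\mathbb E[V^x(s')|x,a^i].$$
*Then*
$$c^x(\dagger)\ge\kappa p,\qquad c^x(a^i)\le-1+\frac p\kappa\quad(a^i\ne\dagger),\qquad\|\gamma V^x\|_\infty\le\frac{\min\{1,p/d_0\}}{1-\gamma}.$$

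*Proof.* Put $\ell=-m$. Then $0\le\ell\le\min\{1,p/d_0\}$ and $d_\pi\cdot\ell=p\,d_\pi(x)$. Define $U=V^x-\ell/\gamma$ and $W=\gamma V^x$. Equation (11) becomes
$$U=-p\mathbf 1_x+\mathbb T_\pi W,\qquad W=\ell+\gamma U.$$
These equations give the norm bound. Averaging them under $d_\pi$ gives $d_\pi\cdot U=0$, so $\min U\le0$.

The minimum of $U$ is attained at $x$. Indeed, if $\min U=0$, then $U\equiv0$. If $\min U<0$, then every $s\ne x$ has $U(s)\ge\gamma\min U>\min U$.

It follows that $W-U(x)\ge(\gamma-1)U(x)\ge0$. This nonnegative function has mean $p$ under $\mathbb T_\pi(\cdot|x)$. Therefore
$$c^x(a^i)=-\mathbf 1\{a^i\ne\dagger\}+\mathbb E[W(s')-U(x)\,|\,x,a^i].$$
By Assumption V.1, the last expectation lies in $[\kappa p,p/\kappa]$. ∎

**Theorem V.6.** *Consider an irreducible, aperiodic continuing game with states $\{1,\dots,N\}$ and rewards in $[0,1]$. Suppose Assumption V.1 holds, $\beta_k$ is nonincreasing, and $\alpha_k/\beta_k\to0$. For any deterministic joint policy $\pi^\dagger$, let*
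$$\phi_i(s,a^i)=-C^s\,\mathbf 1\{a^i\ne\pi_i^\dagger(s)\},\qquad C=\frac{10}{\kappa(1-\gamma)}.$$
*From every initialization, the policies generated by (9) converge to $\pi^\dagger$ almost surely.*

*Proof.* Fix an agent $i$, and write $V_k$ for its critic. This is uniformly bounded, because the shaped rewards are bounded, $\beta_k\le1$, and $\gamma<1$. Let $\mathcal F_k$ be the history up to $s_k$.

*The critic tracks (11).* The triple $Y_k=(s_{k-1},a_{k-1},s_k)$ evolves by a kernel $\mathcal K_{\pi_k}$, and each $\mathcal K_\pi$ has a single recurrent class. Write the conditional mean of the critic increment as $\beta_kg(Y_k;\pi_k,V_k)$. The stationary average of $g$ is
$$\bar g(\pi,V)=-\operatorname{diag}(d_\pi)(I-\gamma\mathbb T_\pi)(V-\bar V^\pi).$$

The Poisson equation $g-\bar g=\hat g-\mathcal K_\pi\hat g$ has a unique solution of stationary mean zero. This solution is smooth in $(\pi,V)$, and hence bounded and Lipschitz on the relevant compact set. Write $\hat g_k$ for the solution at $(\pi_k,V_k)$. Then $g(Y_k;\pi_k,V_k)-\bar g(\pi_k,V_k)$ equals
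$$[\hat g_k(Y_{k+1})-\mathcal K_{\pi_k}\hat g_k(Y_k)]+[\hat g_k(Y_k)-\hat g_{k+1}(Y_{k+1})]+O(\beta_k).$$
The first bracket is a bounded martingale difference. After multiplication by the monotone sequence $\beta_k$, the second gives a convergent series by summation by parts. Thus
$$V_{k+1}=V_k+\beta_k\bar g(\pi_k,V_k)+e_k,$$
where $\sum e_k$ converges almost surely.

Put $\xi_k=V_k-\bar V^{\pi_k}+\sum_{j\ge k}e_j$. The fixed point $\bar V^\pi$ is Lipschitz in $\pi$, and $\pi_{k+1}-\pi_k=o(\beta_k)$. Hence
$$\|\xi_{k+1}\|_\infty\le\big(1-\beta_kd_0(1-\gamma)\big)\|\xi_k\|_\infty+o(\beta_k).$$
It follows that $V_k-\bar V^{\pi_k}\to0$ almost surely.

*The actor converges state by state.* By linearity, $\bar V^\pi$ is the unshaped value function plus $\sum_yC^yV^y$. We induct on $x=N,\dots,1$. Suppose the policy of agent $i$ converges to $\pi_i^\dagger$ at all states $y>x$. By Lemma V.5, $V^y\to0$ for these states.

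At state $x$, the function (10) equals $C^xc^x$ plus a remainder. The remainder comes from the unshaped reward, the other fines, and the tracking error. Its range over actions is at most
$$\frac{1+2\sum_{1\le y<x}C^y}{1-\gamma}+o(1)\le\frac{4C^{x-1}}{1-\gamma}+o(1),$$
which is eventually below $\kappa C^x/2$. By Lemma V.5, the centered version $c_k$ of (10) eventually satisfies
$$c_k(\dagger)\ge\frac{\kappa C^x}2\,p_k,\qquad c_k(a^i)\le C^x\Big(-1+\frac{p_k}\kappa+\frac\kappa2\Big)\quad(a^i\ne\dagger).$$
These give conditions (i) and (ii) of Lemma V.2, with $\eta=\kappa/2$ and $\rho_k=\mathbf 1\{s_k=x\}$.

It remains to check that $\sum\alpha_k\rho_k=\infty$. All joint actions share one irreducible, aperiodic transition graph. So there is $j$ such that $\mathbb P(s_{k+j}=x|\mathcal F_k)$ is bounded below uniformly in $k$. Choose a residue class modulo $j$ on which $\sum\alpha_k$ diverges. On that class, $\sum\alpha_k(\rho_k-\mathbb E[\rho_k|\mathcal F_{k-j}])$ is a convergent martingale, so $\sum\alpha_k\rho_k=\infty$ almost surely. Lemma V.2 completes the induction. ∎

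**Remark V.7.** The distortion disappears if the critic accounts for the outstanding payment exactly, by using $V(s_t)-\gamma^{-1}\phi_{t-1}$ as its estimate. The TD-error is then the unshaped one, so the advice disappears too.

## VI. An Example

One decision suffices to display both regimes. A good action succeeds with probability $1-\epsilon$, and a bad action succeeds with probability $\epsilon<1/2$. The final state records success or failure, and success has reward one. The advice fines the good action by $M$, and $\lambda=0$.

If the good action has probability $x$, then $J=\epsilon+(1-2\epsilon)x$. Equation (5) gives
$$m(\text{success})=-\frac{Mx(1-\epsilon)}{J},\qquad m(\text{failure})=-\frac{Mx\epsilon}{1-J}.$$
Using $J(1-J)=\epsilon(1-\epsilon)+(1-2\epsilon)^2x(1-x)$, we obtain
$$\tilde A(\text{good})-\tilde A(\text{bad})=1-2\epsilon-\frac{M\epsilon(1-\epsilon)}{J(1-J)}.\tag{12}$$
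For both the natural and the ordinary actor, the mean update moves $x$ in the direction of the sign of (12).

If $\epsilon=0$, the fine has no effect, whatever its size. If $\epsilon>0$, put $M_0=(1-2\epsilon)/(4\epsilon(1-\epsilon))$. The mean dynamics behave as follows.

| Size of the fine | Behavior |
|---|---|
| $0\le M<1-2\epsilon$ | Convergence to the optimal policy |
| $1-2\epsilon<M<M_0$ | The optimal policy repels; a suboptimal mixed policy and the worst policy attract |
| $M>M_0$ | Convergence to the worst policy |

Here $\Delta/\kappa=4(1-\epsilon)^2M_0$. The threshold of Corollary V.4 is therefore sharp up to a factor of four.

For $\epsilon=0.1$ and $M=2$, the attracting mixed policy has $J=\frac12+\sqrt{0.025}\approx0.66$, while $J^*=0.9$. At this policy, the critic equals the expected remaining shaped return at every state. Its error is zero, yet the true policy gradient is not. So the bound of the gradient by the critic error in [1, Cor. V.7] fails for look-back advice.

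The argument in [1] correctly discards $m(s_t)$ as a baseline. It does not account for $m(s_{t+1})$, which enters through the bootstrapped value and depends on the action.

The same failure occurs in an irreducible, aperiodic problem. Use success and failure as the only two states, repeat the decision from both, and let them share their logits. Solving (11) again gives an exact critic, and yields (12) with $1-2\epsilon$ replaced by $\gamma(1-2\epsilon)$.

## VII. Conclusion

This paper showed that preserving every return does not stop advice from distracting a bootstrapping learner. For natural actor-critic with a converged critic and outcome rewards, advice is always harmless exactly in separable environments, and there it leaves the learning curve unchanged. In noisy environments, a fine refunded one step later can determine the policy learned by every agent.

The results concern finite tabular models. The characterization concerns expected updates, so it does not exclude benefits from reduced variance or from a critic that has not yet converged. Two questions remain open: i) does the sampled algorithm (9) reach the optimal value in every separable single-agent environment with an outcome reward? ii) can the fines in Theorem V.6, which grow exponentially with the number of states, be replaced by fines of polynomial size?
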